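# A Short Proof of Local Convergence for a Primal-Dual Iteration for the Geometric Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeling and Kunisch proved that their primal-dual iteration for the geometric median is locally asymptotically stable for large step sizes, provided the data are not colinear and the median is not a data point. This theorem is derived here from an exact formula for the error and the triangle inequality, without computing a Jacobian of the iteration. Under the same assumptions on the data, a second short argument gives local stability for every positive step size. Their companion theorem on independent components is also given a direct proof. Their theorem on principal components, as stated in the 2014 report, is shown to be false, and a replacement is proved for smooth critical points with a definite Hessian.

**Keywords:** geometric median, Weiszfeld iteration, primal-dual methods, local convergence, robust principal and independent components

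## 1 Introduction

The subject of this work is the local convergence of the iterations proposed by Keeling and Kunisch [4] for robust data analysis. The basic task is to compute the *geometric median* of given points, i.e., the point whose distances to them have the least sum. The classical method is due to Weiszfeld [9]; see [1] for a survey. Katz [3] showed that it converges at a locally linear rate when the median is not a data point. Since Weiszfeld's formula is undefined at the data points, a primal-dual iteration which is defined everywhere is introduced in [4]. Its dual update has the semi-implicit form used by Chambolle [2].

Theorem 1 of [4], taken here as the main theorem of that paper, concerns non-colinear data whose median is not a data point. It states that the solution is a locally asymptotically stable fixed point when the step size $\tau$ is large. The proof in [4] computes four blocks of a Jacobian and their limits as $\tau\to\infty$, and triangularizes the limit matrix. It then appeals to continuity of the spectrum and to stability by linearization. No proof by another method is known to the author.

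In Section 3 these steps are replaced by one substitution, which gives the new error exactly in terms of the old one. The triangle inequality then shows that the error contracts. The argument also supplies a rate and a neighborhood which are uniform for large $\tau$. The one ingredient retained is the matrix $B$ in (3.3). It is the derivative of Weiszfeld's map at the median and appears in [4]. The fact that $\|B\|<1$ is classical (cf. [3]) and is reproved here in two lines. The error formula further shows that local stability holds for every $\tau>0$ under the same assumptions on the data. This behavior is reported from computations in [4, Remark 1].

Two more iterations are analyzed in [4], for principal component analysis (PCA) and independent component analysis (ICA). The ICA theorem is reproved in Section 5, using the local constancy of a sign vector as in the method of Kwak [6]. The PCA theorem cannot be reproved, because it is false as printed. A counterexample and a corrected statement are given in Section 4. A different algorithm for that problem is studied by Neumayer, Nimmer, Setzer and Steidl [8]. All numbering and all comments refer to the report [4]; the text of the journal version [5] has not been compared.

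The work is arranged as follows. Section 2 fixes the scheme and the assumptions. Section 3 contains the proof of the main theorem and its extension. Sections 4 and 5 treat PCA and ICA, and they are not needed for Section 3. Section 6 summarizes the results.

## 2 Summary of the Scheme for the Geometric Median

Let $y_1,\dots,y_n\in\mathbb R^m$ be the data and let $|\cdot|$ denote the Euclidean norm. The iterates are a point $\mu\in\mathbb R^m$ and a matrix $D$ with columns $d_1,\dots,d_n\in\mathbb R^m$. A superscript $+$ marks the next iterate. For $\tau>0$ set

$$
r_j=|\mu-y_j|,\qquad w_j=\frac1{1+\tau r_j},\qquad \theta_j=\frac{w_j}{\sum_i w_i}. \tag{2.1}
$$

The scheme (3.6)–(3.7) of [4] can then be written as

$$
d_j^+=\tau w_j(\mu-z_j),\qquad \mu^+=\sum_j\theta_jz_j,\qquad\text{where } z_j=y_j-d_j/\tau. \tag{2.2}
$$

A pair $\{D^\star,\mu^\star\}$, where $D^\star$ has columns $u_j$, satisfies the optimality condition (6.11) of [4] when

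$$
\mu^\star-y_j=r_j^\star u_j,\qquad r_j^\star=|\mu^\star-y_j|,\qquad |u_j|\le1,\qquad \sum_ju_j=0. \tag{2.3}
$$

The hypotheses of [4, Theorem 1] are as follows.

**(A)** The data are not colinear, (2.3) holds, and $\mu^\star$ is not a data point.

Under (A) the $u_j$ are unit vectors. They are not all parallel, since otherwise the points $y_j=\mu^\star-r_j^\star u_j$ would lie on a line.

A fixed point is *stable* if iterates starting sufficiently near it remain in any prescribed neighborhood. It is *locally asymptotically stable* if, in addition, these iterates converge to it. The following standard principle [7] is used only for Theorems 2 and 3.

**(L)** A fixed point of a smooth map in finite dimensions is locally asymptotically stable if all eigenvalues of the derivative there have modulus less than 1. It is not stable if some eigenvalue has modulus greater than 1.

## 3 Local Convergence of the Scheme for the Geometric Median

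The analysis starts from an exact formula for the errors

$$
x=\mu-\mu^\star,\qquad f_j=(d_j-u_j)/\tau,\qquad s_j=r_j-r_j^\star. \tag{3.1}
$$

Note that $|s_j|\le|x|$ by the triangle inequality.

**Lemma 1** *If (2.3) holds, then for all $\tau>0$ and all $\{D,\mu\}$,*

$$
f_j^+=w_j\,(f_j+x-s_ju_j),\qquad x^+=\sum_j\theta_j\,(s_ju_j-f_j). \tag{3.2}
$$

*In particular, $\{D^\star,\mu^\star\}$ is a fixed point of (2.2).*

*Proof:* Since $y_j=\mu^\star-r_j^\star u_j$, $d_j=u_j+\tau f_j$ and $r_j^\star+1/\tau=1/(\tau w_j)-s_j$,

$$
z_j=\mu^\star-\frac{u_j}{\tau w_j}+(s_ju_j-f_j).
$$

Inserting this into the first equation of (2.2) gives the formula for $f_j^+$. Inserting it into the second gives the formula for $x^+$, because $\theta_j/w_j$ does not depend on $j$ and $\sum_ju_j=0$. If $x$ and all $f_j$ vanish, then so do all $s_j$, and hence so do $x^+$ and all $f_j^+$. ∎

Under (A), define

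$$
\theta_j^\star=\frac{1/r_j^\star}{\sum_i1/r_i^\star},\qquad B=\sum_j\theta_j^\star\,u_ju_j^{\mathrm T},\qquad b=\|B\|, \tag{3.3}
$$

where $\|\cdot\|$ is the spectral norm. The following theorem contains [4, Theorem 1].

**Theorem 1** *Assume (A). Then $0<b<1$, and for each $q\in(b,1)$ there is a $\delta>0$ such that the error norm*

$$
N=|x|+F/b,\qquad F=\max_j|f_j|,
$$

*satisfies $N^+\le qN$ whenever $N\le\delta$ and $\tau\ge1/\delta$. Thus, the fixed point $\{D^\star,\mu^\star\}$ is locally asymptotically stable for all sufficiently large $\tau$.*

*Proof:* The matrix $B$ is positive semidefinite with trace 1. Its rank is at least 2 because the $u_j$ are not all parallel. Hence $0<b<1$.

Let $\eta=b(q-b)/3$. As $(x,1/\tau)\to0$, it follows from (2.1) and $r_j^\star>0$ that $w_j\to0$ and $\theta_j\to\theta_j^\star$. Also $s_j=u_j^{\mathrm T}x+o(|x|)$, since $u_j$ is the gradient of $|\cdot-y_j|$ at $\mu^\star$. So there is a $\delta>0$ such that $|x|\le\delta$ and $\tau\ge1/\delta$ imply

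$$
w_j\le\eta\quad(j=1,\dots,n),\qquad \Big|\sum_j\theta_js_ju_j-Bx\Big|\le\eta|x|.
$$

For $N\le\delta$ and $\tau\ge1/\delta$, the triangle inequality applied to (3.2) now gives

$$
|x^+|\le(b+\eta)|x|+F\le(b+\eta)N,\qquad F^+\le\eta\,(F+2|x|)\le2\eta N.
$$

Therefore $N^+\le(b+\eta+2\eta/b)N\le qN$. By induction, an initial error $N_0\le\delta$ is reduced to at most $q^lN_0$ after $l$ steps. ∎

**Remark 1** *No accurate initial guess for $D$ is needed. If $|\mu-\mu^\star|\le\delta/2$, all $|d_j|\le1$ and $\tau\ge4/(b\delta)$, then $N\le\delta$.*

**Remark 2** *In [4, (6.23)] the update of $\mu$ is written with $D^+$ in place of $D$. For that variant, $f_j^+$ replaces $f_j$ in the formula for $x^+$. The proof of Theorem 1 then applies with $\eta=b(q-b)/5$.*

The proof of the main theorem is complete. It is shown next that, for the scheme (2.2), the restriction on $\tau$ can be removed.

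**Theorem 2** *Assume (A). Then $\{D^\star,\mu^\star\}$ is a locally asymptotically stable fixed point of (2.2) for every $\tau>0$.*

*Proof:* Set $a_j=1+\tau r_j^\star>1$, $W=\sum_j1/a_j$ and $Q_j=I-u_ju_j^{\mathrm T}$. By (3.2), $\sum_jf_j^+=(\sum_jw_j)(x-x^+)$. Hence the linearization of (3.2) at zero is

$$
a_jf_j^+=f_j+Q_jx,\qquad W(x-x^+)=\sum_jf_j^+.
$$

Suppose it has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|\ge1$. The eigenvector satisfies $f_j=Q_jx/(a_j\lambda-1)$. Thus $x\ne0$, and it may be scaled so that $|x|=1$. The numbers $p_j=x^{\mathrm H}Q_jx=|Q_jx|^2$ lie in $[0,1]$, and they do not all vanish because the $u_j$ are not all parallel. Multiplying the second equation by $x^{\mathrm H}/\lambda$ gives

$$
W\Big(1-\frac1\lambda\Big)+\sum_j\frac{p_j}{a_j\lambda-1}=0.
$$

This excludes $\lambda=1$. Division by $1-1/\lambda$ yields

$$
\sum_j\Big(\frac1{a_j}+\frac{p_j}{\zeta_j}\Big)=0,\qquad \zeta_j=(a_j\lambda-1)\Big(1-\frac1\lambda\Big)=a_j\lambda+\frac1\lambda-a_j-1. \tag{3.4}
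$$

There are three cases.

- If $\lambda$ is not real, the numbers $\operatorname{Im}\zeta_j=(a_j-|\lambda|^{-2})\operatorname{Im}\lambda$ are nonzero and have a common sign. So the sum in (3.4) is not real.
- If $\lambda>1$, then all $\zeta_j>0$, and every term of the sum is positive.
- If $\lambda\le-1$, then all $\zeta_j<-a_j$, and again every term is positive.

Each case contradicts (3.4), and the claim follows from (L). ∎

## 4 Local Convergence of the Scheme for $\ell_1$ PCA

Let $y_j$ now denote the projected data of [4, Section 4], and identify their span with $\mathbb R^m$. For a unit vector $v$, set $P=I-vv^{\mathrm T}$, $c_j=v^{\mathrm T}y_j$ and $r_j=|Py_j|$. The function to be minimized is $H(v)=\sum_jr_j$. The scheme (4.10)–(4.11) of [4] is

$$
d_j^+=\frac{P(d_j-\tau y_j)}{1+\tau r_j},\qquad v^+=\frac g{|g|},\qquad g=v+\rho\sum_j\frac{c_j(d_j-\tau y_j)}{1+\tau r_j}. \tag{4.1}
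$$

The following assumption is made.

**(B)** At the unit vector $v=v^\star$, all $r_j$ are positive, and the columns $u_j=-Py_j/r_j$ of $D^\star$ satisfy $\sum_jc_ju_j=0$.

Theorem 2 of [4] asserts that (B), together with $c_j\ne0$ for all $j$, implies local asymptotic stability of $\{D^\star,v^\star\}$ for large $\tau$ and small $\rho>0$.

Except when (4.1) is differentiated, $P$, $c_j$ and $r_j$ are evaluated at $v^\star$ below. Put $T=(v^\star)^\perp$, $a_j=1+\tau r_j$ and $Q_j=I-u_ju_j^{\mathrm T}$. In a direction $x\in T$, the derivatives of $c_j$, $r_j$ and $P$ are, respectively,

$$
-r_ju_j^{\mathrm T}x,\qquad c_ju_j^{\mathrm T}x,\qquad -xv^{\star\mathrm T}-v^\star x^{\mathrm T}. \tag{4.2}
$$

So (B) states that $v^\star$ is a smooth critical point of $H$ on the sphere; cf. [8, Theorem 3.2]. For $|\lambda|\ge1$ define, as an operator on $T$,

$$
A(\lambda)=\sum_j\Big(\frac{\tau\lambda c_j^2}{a_j\lambda-1}\,Q_j-r_ju_ju_j^{\mathrm T}\Big). \tag{4.3}
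$$

Differentiating $r_j^2=|y_j|^2-c_j^2$ twice along great circles shows that $A(1)=\sum_j(c_j^2Q_j/r_j-r_ju_ju_j^{\mathrm T})$ is the Hessian of $H$ on the sphere at $v^\star$.

**Lemma 2** *Assume (B), and let $\tau>0$, $\rho\in\mathbb R$ and $\kappa=1-\rho\tau\sum_jc_j^2/a_j$. Then $\{D^\star,v^\star\}$ is a fixed point of (4.1) exactly when $\kappa>0$. In that case, let $\sigma=\rho/\kappa$. A number $\lambda$ with $|\lambda|\ge1$ is an eigenvalue of the linearized iteration exactly when*

$$
(\lambda-1)x=\sigma A(\lambda)x \tag{4.4}
$$

*for some $x\ne0$ in the complexification of $T$.*

*Proof:* By (4.1), $g=(v^{\mathrm T}g)v+\rho\sum_jc_jd_j^+$. At $\{D^\star,v^\star\}$ one finds $d_j^+=u_j$ and $g=\kappa v^\star$, which proves the first claim.

Let $e_j$ and $x\in T$ be variations of $d_j$ and $v$. Differentiate $(1+\tau r_j)d_j^+=P(d_j-\tau y_j)$ and the above expression for $g$ using (4.2), and project onto $T$. This gives

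$$
a_jPe_j^+=Pe_j+\tau c_jQ_jx,\qquad x^+=x+\sigma\sum_j\big(c_jPe_j^+-r_ju_ju_j^{\mathrm T}x\big).
$$

The components $v^{\star\mathrm T}e_j$ affect neither $e_j^+$ nor $x^+$, so they contribute only the eigenvalue 0. For an eigenvalue with $|\lambda|\ge1$, the first equation means $Pe_j=\tau c_jQ_jx/(a_j\lambda-1)$. The second then becomes (4.4). ∎

**Theorem 3** *Assume (B) and let $\tau>0$.*

*(a) If the Hessian $A(1)$ has a positive eigenvalue, then there is no $\rho>0$ for which $\{D^\star,v^\star\}$ is a stable fixed point of (4.1).*

*(b) If $A(1)$ is definite, then $\{D^\star,v^\star\}$ is a locally asymptotically stable fixed point whenever $|\rho|$ is sufficiently small and $\rho A(1)$ is negative definite.*

*Proof:* For $|\lambda|\ge1$ one has $|a_j\lambda-1|\ge(a_j-1)|\lambda|$. Hence $\|A(\lambda)\|\le C$ and $\|A(\lambda)-A(1)\|\le C|\lambda-1|$, with $C$ independent of $\lambda$ and $\rho$.

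(a) If the pair is a fixed point and $\rho>0$, then $\sigma>0$. For real $\lambda\ge1$, consider the largest eigenvalue of the symmetric operator $\sigma A(\lambda)-(\lambda-1)I$. It is continuous in $\lambda$, positive at $\lambda=1$, and negative for large $\lambda$. So (4.4) holds for some $\lambda>1$, and (L) applies.

(b) As $\rho\to0$, $\kappa\to1$ and $\sigma\to0$. If (4.4) holds with $|\lambda|\ge1$ and $|x|=1$, then $|\lambda-1|\le C|\sigma|$. Consequently

$$
\lambda=1+\sigma\,x^{\mathrm H}A(1)x+O(\sigma^2),
$$

uniformly in $x$. Since $\sigma A(1)$ is negative definite, this forces $|\lambda|<1$ for small $|\rho|$, a contradiction. The claim follows from (L). ∎

**Remark 3** *Take the eight points $(\pm2,\pm1,0)$ and $(\pm2,0,\pm1)$, with all choices of signs, and let $v^\star=(1,0,0)$. These data are centered and span $\mathbb R^3$. Moreover $c_j=\pm2$, $r_j=1$ and $\sum_jc_ju_j=0$, so all hypotheses of [4, Theorem 2] hold. On $T$ one has $\sum_ju_ju_j^{\mathrm T}=\sum_jQ_j=4I$, and thus $A(1)=12I$. So $v^\star$ is a strict local minimizer of $H$, and yet by Theorem 3(a) the conclusion of [4, Theorem 2] fails for all $\tau,\rho>0$.*

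*The discrepancy arises because $g=v^\star$ is used in [4, (7.33)] instead of $g=\kappa v^\star$, and a term is lost in the limit in [4, (7.32)]. By Theorem 3(b), reversing the sign of a small $\rho$ restores local convergence to smooth minimizers with a positive definite Hessian.*

## 5 Local Convergence of the Scheme for $\ell_1$ ICA

Let $Y$ now be the matrix of projected sphered data of [4, Section 5]. On the unit sphere, the scheme (5.11) of [4] is

$$
v^+=\frac g{|g|},\qquad g=v+\tau\big[\,Y\operatorname{sign}(Y^{\mathrm T}v)-\|Y^{\mathrm T}v\|_{\ell_1}v\,\big], \tag{5.1}
$$

where the sign is taken componentwise. The following theorem contains [4, Theorem 3].

**Theorem 4** *Let $v^\star$ be a unit vector such that no component of $Y^{\mathrm T}v^\star$ vanishes and $Y\operatorname{sign}(Y^{\mathrm T}v^\star)=Lv^\star$, where $L=\|Y^{\mathrm T}v^\star\|_{\ell_1}$. Then $v^\star$ is a locally asymptotically stable fixed point of (5.1) for $0<\tau<2/L$.*

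*Proof:* For a unit vector $v$ near $v^\star$, the vectors $Y^{\mathrm T}v$ and $Y^{\mathrm T}v^\star$ have the same signs. With $c=v^{\mathrm T}v^\star>0$, it follows that $\|Y^{\mathrm T}v\|_{\ell_1}=Lc$ and

$$
g=v+\tau L(v^\star-cv).
$$

In particular, $v^\star$ is a fixed point. Since $g-v\perp v$, one has $|g|\ge1$. Also $v^{\star\mathrm T}g=c+\tau L(1-c^2)>0$, so the angle between $v^+$ and $v^\star$ is acute. With $P=I-v^\star v^{\star\mathrm T}$,

$$
|Pv^+|\le|Pg|=|1-\tau Lc|\,|Pv|.
$$

The factor tends to $|1-\tau L|<1$ as $v\to v^\star$. Thus, on a small spherical cap about $v^\star$, each step reduces the sine of the angle to $v^\star$ by a fixed factor less than 1. ∎

## 6 Conclusion

For non-colinear data whose geometric median is not a data point, the local convergence theorem of Keeling and Kunisch has been obtained from the error formula (3.2) and the triangle inequality. The same formula extends the theorem to every positive step size. Their ICA theorem has been proved by a direct estimate of an angle. Their PCA theorem, as printed in the report, has been refuted and replaced by a statement which requires a definite Hessian and a small parameter $\rho$ of the opposite sign. All of these results are local. Nothing is claimed about global convergence, or about a median which coincides with a data point.

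## References

[1] A. BECK and S. SABACH, *Weiszfeld's method: old and new results*, Journal of Optimization Theory and Applications, Vol. 164, No. 1, pp. 1–40, 2015.

[2] A. CHAMBOLLE, *An algorithm for total variation minimization and applications*, Journal of Mathematical Imaging and Vision, Vol. 20, pp. 89–97, 2004.

[3] I.N. KATZ, *Local convergence in Fermat's problem*, Mathematical Programming, Vol. 6, pp. 89–104, 1974.

[4] S.L. KEELING and K. KUNISCH, *Robust $\ell_1$ approaches to computing the geometric median and principal and independent components*, SFB-Report No. 2014-003, Graz, March 2014.

[5] S.L. KEELING and K. KUNISCH, *Robust $\ell_1$ approaches to computing the geometric median and principal and independent components*, Journal of Mathematical Imaging and Vision, Vol. 56, pp. 99–124, 2016.

[6] N. KWAK, *Principal component analysis based on L1-norm maximization*, IEEE Transactions on Pattern Analysis and Machine Intelligence, Vol. 30, pp. 1672–1680, 2008.

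[7] J.P. LASALLE, *The Stability and Control of Discrete Processes*, Springer, New York, 1986.

[8] S. NEUMAYER, M. NIMMER, S. SETZER and G. STEIDL, *On the robust PCA and Weiszfeld's algorithm*, arXiv:1902.04292, 2019.

[9] E. WEISZFELD, *Sur le point pour lequel la somme des distances de n points donnés est minimum*, Tôhoku Mathematical Journal, Vol. 43, pp. 355–386, 1937.
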